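\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\DT}{\mathrm{DT}}
\newcommand{\DEG}{\mathrm{DEG}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\N}[1]{^{\mbox{\tiny(#1)\ }}}

\begin{document}

\title{Deterministic Non-adaptive Learning of Decision Trees\\ Is Exponentially Harder than Learning Juntas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function of $d$ out of $n$ variables can be learned exactly from a fixed set of $O(d2^d\log n)$ membership queries. For decision trees of depth $d$, the known bounds on the size of such a set were $\Omega(2^d\log n)$ and $O(d4^d\log n)$. We show that neither has the right exponent. For $n\ge1.05d$, every deterministic non-adaptive algorithm needs $\Omega(2^{1.05d})$ queries, and $O(d^22^{1.5d}+d2^d\log n)$ queries suffice. A randomized non-adaptive algorithm needs only $O(d2^d\log n)$ queries, so randomization saves a factor exponential in $d$.

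The lower bound rests on a new construction. Every $\{-1,0,1\}$-valued polynomial, multiplied by a conjunction of linearly many new variables, is the difference of two decision trees whose depth is at most the degree of the product. We also show that learning the boolean functions of real degree $d$ takes $4^{d-o(d)}$ queries even with adaptivity and randomization, and that this exponent is optimal.
\end{abstract}

\begin{keyword}
Exact learning \sep Membership queries \sep Non-adaptive learning \sep Decision trees \sep Juntas \sep Lower bounds
\end{keyword}

\maketitle

\section{Introduction}

In exact learning from membership queries~\cite{A88}, a learner must identify an unknown boolean function from its values on assignments that the learner chooses. When each query is an experiment, one would like to fix all the experiments in advance and be sure that they identify every possible target. This is deterministic non-adaptive learning.

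For the class $d$-Junta of functions that depend on at most $d$ of their $n$ variables, the cost of this guarantee is known up to a factor of $d$. Improving on Damaschke~\cite{D00}, Bshouty and Costa~\cite{BC} show that $O(d2^d\log n)$ queries suffice. The lower bound is $\Omega(2^d\log n)$~\cite{D00,KS73}, and they extend it to randomized non-adaptive algorithms. They close their paper by proposing decision trees as the next class to study. For the class $\DT_d$ of decision trees of depth at most $d$, the known bounds are $\Omega(2^d\log n)$ and $O(d4^d\log n)$. Bshouty and Haddad-Zaknoon~\cite{BH} record them and ask whether the factor $4^d$ can be reduced. See also the survey~\cite{B18}.

There are good reasons to expect that trees behave like juntas. A tree of depth $d$ is described by $O(2^d\log n)$ bits. Two different functions in $\DT_d$ disagree on at least a $2^{-d}$ fraction of the assignments, just as two different $d$-juntas do. Our main result is that the expectation is false: when $n\le1.05d$ and $d$ is large, a deterministic non-adaptive learner for $\DT_d$ has to query at least \emph{half of all $2^n$ assignments}. We also reduce the factor $4^d$ in the upper bound.

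All our results concern the number of queries. As in~\cite{BC}, an \emph{upper bound} allows the learner unlimited computation. We do not close the factor of $d$ for juntas.

\subsection{Results for Decision Trees}

Table~\ref{TreeTable} lists the bounds, up to constant factors, for $n\ge2d$ and constant failure probability.

\begin{table}[H]
\centering
\caption{Results for Non-adaptive Learning of $\DT_d$}
\label{TreeTable}
\begin{tabular}{c||c|c}
\toprule
 & Lower Bound & Upper Bound\\
\hline\hline
\multicolumn{3}{c}{\bf Deterministic}\\
\hline\hline
Previous & $\N{1}2^d\log n$ & $\N{3}d4^d\log n$\\
\hline
Ours & $\N{2}2^{1.05d}+2^d\log n$ & $\N{4}d^22^{1.5d}+d2^d\log n$\\
\hline\hline
\multicolumn{3}{c}{\bf Randomized}\\
\hline\hline
Previous & $\N{5}2^d\log n$ & $\N{6}d4^d\log n$\\
\hline
Ours & --- & $\N{7}d2^d\log n$\\
\bottomrule
\end{tabular}
\end{table}

Results (1), (3), (5) and (6) are stated in~\cite[Theorem~1]{BH}. The polynomial time algorithms in~\cite{KM93,F07,BH}, including the adaptive ones, all have query bounds of at least $4^d$.

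Result (2) is Theorem~\ref{Lower} combined with (1). Result (4) is Theorem~\ref{Upper}. Together they place the exponent of deterministic non-adaptive learning strictly between $1$ and $2$. Result (4) also shows that the extra cost of trees is additive, since the coefficient of $\log n$ is the same as in the bound for juntas.

Result (7) is Theorem~\ref{Rand}. With (2), it separates deterministic from randomized non-adaptive learning by a factor of $2^{\Omega(d)}$ when $n=poly(2^d)$. For juntas this factor is $O(d)$. Result (7) also shows that each individual tree is distinguished from all the others by $O(d2^d\log n)$ assignments. So (2) cannot be proved by counting trees, or by fixing one hard target as in the deterministic lower bound for juntas. The two trees that the learner confuses must both be chosen after seeing its queries.

We choose them in two steps. First we find a subcube that contains few queries. A pigeonhole argument in the spirit of Siegel's lemma gives a nonzero $\{-1,0,1\}$-valued polynomial $h$ on this subcube that vanishes on the queries and whose degree is about half the dimension. In general $h$ has no shallow decision tree. In the second step, Theorem~\ref{Pad}, we build two functions that differ by $h$ on the subcube and agree everywhere else. Their common values outside the subcube are designed so that each of them can be evaluated, on every input, with a constant fraction of the variables left unread.

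Two earlier ideas influenced the second step. Matching the positive and the negative terms of a polynomial at each input is the device that connects unary Nullstellensatz proofs with the class PPAD~\cite{GHJ}. Turning a signed tiling into a true tiling by adding dimensions is a theme of the work of Gruslys, Leader and Tan~\cite{GLT}. Here we may add only linearly many dimensions, and both tilings must come from decision trees.

\subsection{Results for Functions of Low Degree}

Let $\DEG_d$ be the class of boolean functions whose real multilinear polynomial has degree at most $d$. It contains $\DT_d$, and the Fourier algorithms for trees~\cite{KM93,F07} rely on properties that hold throughout this larger class. The lower bound $\Omega(2^d\log n)$ is inherited from trees. Eskenazis, Ivanisvili and Streck~\cite{EIS} prove a bound of the same order for approximate learning of bounded polynomials.

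For $n\ge2d$, Theorems~\ref{Upper} and~\ref{DegLower} show that the query complexity of $\DEG_d$ is
$$\Omega\left(4^{d-O(\sqrt{d\log d})}+2^d\log n\right)\qquad\mbox{and}\qquad O\left(d^24^d+d2^d\log n\right).$$
The lower bound holds for randomized adaptive algorithms, and the upper bound is deterministic and non-adaptive. Thus an algorithm that uses only the degree of the target cannot improve the exponent in $4^d$.

To summarize, let $2d\le n\le poly(2^d)$ and write the deterministic non-adaptive query complexity as $2^{\gamma d}$. Up to $o(1)$, we have $\gamma=1$ for $d$-Junta, $1.05\le\gamma\le1.5$ for $\DT_d$, and $\gamma=2$ for $\DEG_d$.

\section{Definitions and Preliminary Results}

This section fixes the notation and gives three lemmas that are used later.

Throughout, $n\ge2$, $1\le d\le n$, and $\log$ is to base $2$. Probabilities over $\{0,1\}^n$ are uniform. We write $[P]$ for $1$ if the statement $P$ holds and for $0$ otherwise. A \emph{term} of size $j$ is a product of $j$ literals on distinct variables.

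A function $f:\{0,1\}^n\to\{0,1\}$ is in $\DT_d$ if there is a deterministic procedure that reads variables one at a time, reads at most $d$ distinct variables on every input, and outputs $f$. Such a function is a sum of terms of size at most $d$, so
$$d\mbox{-Junta}\subseteq\DT_d\subseteq\DEG_d.$$

Following~\cite{BC}, we call $A\subseteq\{0,1\}^n$ an \emph{equivalent set} for a class $C$ if no two different functions in $C$ agree on all of $A$. The smallest size of an equivalent set is denoted by $\NA(C)$. It is the query complexity of deterministic non-adaptive learning of $C$.

For $S\subseteq\{1,\ldots,n\}$ let $\chi_S(x)=\prod_{i\in S}(1-2x_i)$. Every real function $h$ on $\{0,1\}^n$ has a unique expansion $h=\sum_S\hat h(S)\chi_S$, and $\E[h^2]=\sum_S\hat h(S)^2$. Its degree is at most $d$ if and only if $\hat h(S)=0$ for all $|S|>d$. The coefficient of $\prod_{i\in S}x_i$ in its multilinear polynomial is
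\begin{equation}\label{Mobius}
\sum_{T\subseteq S}(-1)^{|S\setminus T|}h(1_T),
\end{equation}
where $1_T$ is the indicator vector of $T$. These coefficients are integers when $h$ is integer-valued.

\subsection{Differences and Random Samples}

The first lemma collects standard facts. The argument for its last part is that of Nisan and Szegedy~\cite{NS94}.

\begin{lemma}\label{Diff}
Let $h:\{0,1\}^n\to\{-1,0,1\}$ be nonzero and of degree at most $d$, and suppose that $\Pr[h\ne0]\le\alpha2^{-d}$. Then
\begin{enumerate}
\item $\Pr[h\ne0]\ge2^{-d}$.
\item Every $2^d\hat h(S)$ is an integer, and $\sum_S|\hat h(S)|\le\alpha$.
\item $h$ depends on at most $2d\alpha$ variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a monomial of $h$ of maximum degree. It survives every assignment to the variables outside it, so each such assignment extends to a point where $h\ne0$. This proves part~1, and it applies to any nonzero polynomial of degree at most $d$.

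Substituting $x_i=(1-\chi_{\{i\}})/2$ in the polynomial of $h$ shows that $2^d\hat h(S)$ is an integer. Hence $\sum_S|\hat h(S)|\le2^d\sum_S\hat h(S)^2\le\alpha$.

If $h$ depends on $x_i$, then $h|_{x_i\gets0}-h|_{x_i\gets1}$ is a nonzero integer-valued polynomial of degree at most $d-1$. Its mean square, which equals $4\sum_{S\ni i}\hat h(S)^2$, is therefore at least $2^{1-d}$. These mean squares add up to at most $4d\alpha2^{-d}$, and part~3 follows.
\end{proof}

We also use the double sampling bound for $\epsilon$-nets.

\begin{lemma}[\cite{HW87,BEHW}]\label{Net}
Let $\mathcal R$ be a family of subsets of $\{0,1\}^n$, each of density at least $\epsilon$, and let $m\ge8/\epsilon$. Suppose that $|\{R\cap X:R\in\mathcal R\}|\le K$ for every set $X$ of at most $2m$ points. Then the probability that some member of $\mathcal R$ contains none of $m$ independent uniform points is at most $2K2^{-\epsilon m/2}$.
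\end{lemma}

\subsection{The Number of Boolean Functions of Low Degree}

Let $N(n,d)$ be the number of boolean functions on $n$ variables of degree at most $d$.

\begin{lemma}\label{Count}
For $1\le d\le n$,
$$\log N(n,d)\ge2^n-(d+1)\sum_{i>d}\binom ni.$$
In particular, if $d\le n\le2d-2\sqrt{d\ln(2d+2)}$, then $\log N(n,d)\ge2^{n-1}$.
\end{lemma}

\begin{proof}
Let $k\ge d$. Put two boolean functions of degree at most $d$ on $k$ variables in the same class if their monomials of degree exactly $d$ have the same coefficients. By~(\ref{Mobius}), each such coefficient is an integer between $-2^{d-1}$ and $2^{d-1}$. So there are at most $2^{(d+1)\binom kd}$ classes.

If $f_0$ and $f_1$ are in the same class, then $f_0+x_{k+1}(f_1-f_0)$ is boolean and has degree at most $d$. Different ordered pairs give different functions. By the Cauchy--Schwarz inequality,
$$N(k+1,d)\ge N(k,d)^2\,2^{-(d+1)\binom kd}.$$
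Put $\eta_k=2^{-k}\log N(k,d)$. Then $\eta_d=1$ and $\eta_{k+1}\ge\eta_k-(d+1)\binom kd2^{-k-1}$. The number $\binom kd2^{-k-1}$ is the probability that, in a sequence of fair coin tosses, head number $d+1$ appears at toss $k+1$. Therefore
$$\eta_n\ge1-(d+1)\sum_{k=d}^{n-1}\binom kd2^{-k-1}=1-(d+1)2^{-n}\sum_{i>d}\binom ni.$$
In the stated range of $n$, Hoeffding's inequality gives
$$2^{-n}\sum_{i>d}\binom ni\le\exp\left(-\frac{2(d-n/2)^2}{n}\right)\le\frac1{2d+2},$$
and so $\eta_n\ge1/2$.
\end{proof}

A boolean function $f$ has degree at most $d$ if and only if $f\oplus x_1\oplus\cdots\oplus x_n$ is $(n-d-1)$-resilient. Much more precise counts of such functions are known when $(n-d)/n$ is small~\cite{CGGMR,KLP}. Lemma~\ref{Count} is crude, but it remains useful almost up to $n=2d$.

\section{Deterministic Non-adaptive Algorithms}

Here we prove results (2) and (4) of Table~\ref{TreeTable}.

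\subsection{Lower Bound}

\begin{theorem}\label{Lower}
Let $d$ be sufficiently large. If $d\le n\le1.05d$, then $\NA(\DT_d)\ge2^{n-1}$. If $n\ge1.05d$, then $\NA(\DT_d)\ge2^{1.05d-2}$.
\end{theorem}

The proof is at the end of this subsection. We first write a polynomial as a signed sum of not too many terms.

\begin{lemma}\label{Terms}
Every $h:\{0,1\}^b\to\{-1,0,1\}$ of degree at most $e$ is a sum of at most $\sqrt{2^b5^e}$ functions of the form $\pm T$, where $T$ is a term of size at most $e$. Repetitions are allowed.
\end{lemma}

\begin{proof}
For $z\in\{0,1\}^b$, write $h(x)=\sum_Ia_I(z)\prod_{i\in I}(x_i\oplus z_i)$. Each product is a term. The coefficients are integers, by~(\ref{Mobius}) applied to $h(x\oplus z)$. Since $\chi_S(x)=\chi_S(z)\prod_{i\in S}(1-2(x_i\oplus z_i))$, we have
$$a_I(z)=(-2)^{|I|}\sum_{S\supseteq I}\hat h(S)\chi_S(z).$$
So $a_I(z)=0$ for $|I|>e$, and
$$\E_z\sum_Ia_I(z)^2=\sum_I4^{|I|}\sum_{S\supseteq I}\hat h(S)^2=\sum_S5^{|S|}\hat h(S)^2\le5^e.$$
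Choose $z$ with $\sum_Ia_I(z)^2\le5^e$. Then $\sum_I|a_I(z)|\le\sqrt{2^b5^e}$.
\end{proof}

Each of these terms will be given a private set of assignments to some new variables. We now construct these sets.

Fix an integer $c\ge1$ and an even integer $r\ge2$, and let $\ell=2c+r$. A \emph{word} is a sequence $w=(w_1,\ldots,w_\ell)$ of $\ell$ \emph{cells}, each of which holds two bits. A cell is \emph{zero} if it equals $00$, and $\zero$ is the word in which all cells are zero. Let $\Sigma=\{01,10\}^r$, a set of size $2^r$.

For $\sigma=(\sigma_1,\ldots,\sigma_r)\in\Sigma$ and $0\le t\le r$, let $L_\sigma(t)$ be the set of words with the following property. The nonzero cells, listed from left to right, split into $t$ nonempty consecutive groups, and each cell in group $i$ has value $\sigma_i$ and a position congruent to $i$ modulo $2$. In particular, $L_\sigma(0)=\{\zero\}$. Define
$$Z_\sigma=L_\sigma(r),\qquad F_\sigma=\bigcup_{t=0}^{r-1}L_\sigma(t),\qquad G_\sigma=\bigcup_{t=1}^{r}L_\sigma(t),\qquad P_\sigma=\bigcup_{t=0}^{r}L_\sigma(t).$$
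In the list of nonzero cells, a new group begins exactly where the parity of the position changes. So a word in $L_\sigma(t)$ determines $t$ and $\sigma_1,\ldots,\sigma_t$. It follows that
\begin{equation}\label{Disjoint}
P_\sigma=F_\sigma\sqcup Z_\sigma=\{\zero\}\sqcup G_\sigma,\qquad\mbox{and}\qquad Z_\sigma\cap P_\tau=\varnothing\ \mbox{ for }\sigma\ne\tau.
\end{equation}

A \emph{scan} reads part of a word from right to left. The \emph{even scan} starts with a pointer $p=\ell$, and the \emph{odd scan} starts with $p=\ell-1$. Both repeat the following step.
\begin{quote}
Read both bits of $w_p$. If $w_p$ is zero, decrease $p$ by $2$. Otherwise, record a \emph{hit} at position $p$ and decrease $p$ by $1$.
\end{quote}
A scan stops as soon as $p<1$ or $r$ hits have been recorded. The scans do not depend on $\sigma$, so a decision tree can run a scan before it knows which $\sigma$ it will need.

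\begin{lemma}\label{Scan}
The following hold for every $\sigma\in\Sigma$.
\begin{enumerate}
\item On every word, each scan leaves at least $c$ cells unread.
\item The even scan has $r$ hits on every word of $Z_\sigma$ and fewer than $r$ hits on every word of $F_\sigma$. The odd scan has no hit on $\zero$ and at least one hit on every word of $G_\sigma$.
\item After the even scan of any word $w$, one can decide whether $w\in F_\sigma$ by reading at most one bit of each unread cell. The same holds for the odd scan and $G_\sigma$. In both cases at least $c$ bits of $w$ remain unread.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a scan has $t\le r$ hits and reads $z$ zero cells. The pointer starts at a position at most $\ell$ and ends at a position at least $-1$, so $2z+t\le\ell+1$. The number of cells read is $z+t\le\lfloor(\ell+r+1)/2\rfloor=\ell-c$. This proves part~1.

Now let $0\le t<r$, and consider the even scan if $t$ is even and the odd scan if $t$ is odd. We claim that $w\in L_\sigma(t)\cup L_\sigma(t+1)$ if and only if both of the following hold.
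\begin{itemize}
\item[(a)] The scan has exactly $t$ hits, at positions $p_1<\cdots<p_t$, and $w_{p_i}=\sigma_i$ for each $i$.
\item[(b)] For $1\le i\le t+1$, every unread cell at a position strictly between $p_{i-1}$ and $p_i$ equals $00$ or $\sigma_i$. Here $p_0=0$ and $p_{t+1}=\ell+1$.
\end{itemize}

Suppose (a) and (b) hold. Since $t<r$, the scan ran to the left end of the word. The parity of the pointer changes exactly at the hits, so $p_i\equiv i\pmod2$ for $1\le i\le t$. Strictly between $p_{i-1}$ and $p_i$, the scan read exactly the positions congruent to $i-1$, and it found zero cells there. By (b), every nonzero cell in this interval has value $\sigma_i$ and a position congruent to $i$. For $i\le t$, these cells and the cell at $p_i$ form group $i$. The nonzero cells to the right of $p_t$, if there are any, form group $t+1$.

Conversely, let $w\in L_\sigma(t)\cup L_\sigma(t+1)$, and for $1\le i\le t$ let $p_i$ be the last position of group $i$. Every nonzero cell strictly between $p_{i-1}$ and $p_i$ belongs to group $i$. A pointer of the parity of $i-1$ therefore crosses this interval without a hit. The scan starts with the parity of $t$, so it hits $p_t,p_{t-1},\ldots,p_1$ in this order and nothing else. This gives (a) and (b), and proves the claim. The same reasoning with $t=r$ shows that the even scan has $r$ hits on every word of $Z_\sigma$.

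Since $r$ is even, $F_\sigma$ is the union of the sets $L_\sigma(t)\cup L_\sigma(t+1)$ over even $t<r$, and $G_\sigma$ is their union over odd $t<r$. Part~2 follows from the claim.

For part~3, let $t$ be the number of hits. If $t=r$ or $t$ has the wrong parity, the answer is no. Otherwise we check (a) and (b). Condition (a) needs no further reading. Condition (b) needs one bit of each unread cell, because membership in $\{00,01\}$ depends only on the first bit and membership in $\{00,10\}$ only on the second.
\end{proof}

The next theorem is the main construction.

\begin{theorem}\label{Pad}
Let $h:\{0,1\}^b\to\{-1,0,1\}$ have degree at most $e=b-c$, where $c\ge1$. Let $r\ge2$ be an even integer with $2^r\ge\sqrt{2^b5^e}$, and let $n\ge b+8c+4r$. Then there are $f,g\in\DT_{n-c}$ such that
$$f(x,y)-g(x,y)=h(x)\,[y=0]$$
for all $x\in\{0,1\}^b$ and $y\in\{0,1\}^{n-b}$.
\end{theorem}

\begin{proof}
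It suffices to treat $n=b+8c+4r$. If there are more variables, both trees read the extra ones first and output $0$ unless all of them are $0$. So $y$ has $4\ell$ bits, and we regard it as a pair of words $(u,v)$.

\medskip\noindent{\bf The functions.}
By Lemma~\ref{Terms} we can write
$$h=\sum_{\sigma\in\Sigma}C_\sigma-\sum_{\tau\in\Sigma}D_\tau,$$
where each $C_\sigma$ and each $D_\tau$ is either the zero function or a term of size at most $b-c$. For $x\in\{0,1\}^b$ let
$$I_x=\{\sigma:C_\sigma(x)=1\},\qquad J_x=\{\tau:D_\tau(x)=1\}.$$
Then $|I_x|-|J_x|=h(x)\in\{-1,0,1\}$. For each $x$, fix a matching $M_x\subseteq I_x\times J_x$ of size $\min(|I_x|,|J_x|)$. If $h(x)=0$, all the elements are matched. If $h(x)=1$, the only unmatched element is some $\sigma_x\in I_x$. If $h(x)=-1$, it is some $\tau_x\in J_x$. Define
$$S_x=R_x\cup\bigcup_{(\sigma,\tau)\in M_x}\Big((Z_\sigma\times P_\tau)\cup(P_\sigma\times Z_\tau)\Big),$$
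where
$$R_x=\begin{cases}G_{\sigma_x}\times\{\zero\}&\mbox{if }h(x)=1,\\ \{\zero\}\times G_{\tau_x}&\mbox{if }h(x)=-1,\\ \varnothing&\mbox{if }h(x)=0.\end{cases}$$
For $(u,v)\ne(\zero,\zero)$ put $f(x,u,v)=g(x,u,v)=[(u,v)\in S_x]$. Put
$$f(x,\zero,\zero)=[h(x)=1],\qquad g(x,\zero,\zero)=[h(x)=-1].$$
Then $f-g=h(x)[y=0]$, as required.

Exchanging $u$ with $v$ and the $C_\sigma$ with the $D_\tau$ replaces $h$ by $-h$ and turns the definition of $f$ into that of $g$. So it remains to evaluate $f$ while leaving at least $c$ variables unread. We begin with the even scan of $u$.

\medskip\noindent{\bf Case 1: the scan has fewer than $r$ hits.}
By Lemma~\ref{Scan}, $u$ lies in no $Z_\sigma$. Hence $u\in P_\sigma$ if and only if $u\in F_\sigma$, and $f(x,u,v)=1$ exactly when one of the following holds.
\begin{itemize}
\item[(i)] $v\in Z_\tau$ and $u\in F_\sigma$ for some $(\sigma,\tau)\in M_x$.
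\item[(ii)] $h(x)=1$, $v=\zero$ and $u\in F_{\sigma_x}$.
\item[(iii)] $h(x)=-1$, $v\in G_{\tau_x}$ and $u=\zero$.
\end{itemize}
For a fixed $x$, the conditions on $v$ in this list exclude one another, including those for different pairs in (i). This follows from~(\ref{Disjoint}), because $M_x$ is a matching and $\tau_x$ is unmatched.

Read all of $x$. If $h(x)=-1$, run the odd scan of $v$ and decide whether $v\in G_{\tau_x}$, as in part~3 of Lemma~\ref{Scan}. If the answer is yes, read the rest of $u$ and output $[u=\zero]$. At least $c$ bits of $v$ are unread.

If $h(x)\ne-1$, or if the answer is no, read all of $v$. Now (iii) is excluded, and $x$ and $v$ single out at most one $\sigma$ for which (i) or (ii) can hold. If there is none, output $0$. Otherwise decide whether $u\in F_\sigma$, as in part~3 of Lemma~\ref{Scan}, and output the answer. In both cases at least $c$ bits of $u$ are unread.

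\medskip\noindent{\bf Case 2: the scan has $r$ hits.}
By Lemma~\ref{Scan}, $u$ lies in no $F_\sigma$. In particular $u\ne\zero$. Read all of $u$. If $u$ lies in no $Z_\sigma$, then it lies in no $P_\sigma$, and we output $0$ without reading $v$.

Otherwise $u\in Z_\sigma$ for a unique $\sigma$, and by~(\ref{Disjoint}) it lies in no $P_{\sigma'}$ with $\sigma'\ne\sigma$. So the set of words $v$ with $f(x,u,v)=1$ is $P_\tau$ if $(\sigma,\tau)\in M_x$, is $\{\zero\}$ if $\sigma$ is the unmatched element of $I_x$, and is empty if $\sigma\notin I_x$. Since $P_\tau=\{\zero\}\sqcup G_\tau$, we have $f(x,u,v)=1$ exactly when one of the following holds.
\begin{itemize}
\item[(iv)] $v=\zero$ and $C_\sigma(x)=1$.
\item[(v)] $v\in G_\tau$ for some $\tau$ with $(\sigma,\tau)\in M_x$.
\end{itemize}

Run the odd scan of $v$. If it has no hit, then $v$ lies in no $G_\tau$, and (v) is excluded. Read the rest of $v$ and the variables of $C_\sigma$, and decide (iv). At least $c$ bits of $x$ are unread.

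If the odd scan has a hit, then $v\ne\zero$, and (iv) is excluded. Read all of $x$. If $M_x$ contains no pair $(\sigma,\tau)$, output $0$. Otherwise $\tau$ is unique. Decide whether $v\in G_\tau$, as in part~3 of Lemma~\ref{Scan}, and output the answer. In both cases at least $c$ bits of $v$ are unread.

Thus every branch leaves at least $c$ variables unread.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Lower}]
First let $d\le n\le1.05d$. Put
$$e=\left\lfloor\frac{n-8}{20}\right\rfloor,\qquad b=\left\lfloor2e-2\sqrt{e\ln(2e+2)}\right\rfloor,\qquad c=b-e,$$
and let $r$ be the least even integer with $r\ge5e/2$. Then
$$\sqrt{2^b5^e}\le20^{e/2}\le2^r\qquad\mbox{and}\qquad b+8c+4r\le2e+8e+(10e+8)\le n.$$
Also $c=n/20-O(\sqrt{n\log n})$. For large $d$ this is at least $n/21$, and so $n-c\le20n/21\le d$.

Let $A\subseteq\{0,1\}^n$ have fewer than $2^{n-1}$ elements. By averaging, there is $y^*\in\{0,1\}^{n-b}$ for which the set
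$$A^*=\{x\in\{0,1\}^b:(x,y^*)\in A\}$$
has fewer than $2^{b-1}$ elements. By Lemma~\ref{Count}, $N(b,e)\ge2^{2^{b-1}}>2^{|A^*|}$. Hence two different boolean functions of degree at most $e$ on $b$ variables agree on $A^*$. Their difference $h$ is nonzero, takes values in $\{-1,0,1\}$, has degree at most $e$, and vanishes on $A^*$.

Apply Theorem~\ref{Pad} to $h$ and replace $y$ by $y\oplus y^*$, which does not change the depth. This gives $f,g\in\DT_d$ with
$$f(x,y)-g(x,y)=h(x)\,[y=y^*].$$
These functions are different and they agree on $A$. So $A$ is not an equivalent set.

Now let $n\ge1.05d$ and $n'=\lfloor1.05d\rfloor$. The projection of an equivalent set to the first $n'$ coordinates is an equivalent set for the trees on those variables. Its size is therefore at least $2^{n'-1}\ge2^{1.05d-2}$.
\end{proof}

\subsection{Upper Bound}

The bound $O(d4^d\log n)$ comes from treating every pair of trees as if they disagreed on only a $2^{-d}$ fraction of the assignments. We improve it by showing that there are few differences with small support. One of the estimates samples characters in proportion to their coefficients, following Bruck and Smolensky~\cite{BS92}.

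\begin{theorem}\label{Upper}
We have
$$\NA(\DT_d)=O\left(d^22^{1.5d}+d2^d\log n\right),\qquad\NA(\DEG_d)=O\left(d^24^d+d2^d\log n\right).$$
\end{theorem}

\begin{proof}
Let $C$ be one of the two classes. We choose $m$ independent uniform assignments. For $\alpha\in\{1,2,4,\ldots,2^d\}$, let $H_\alpha$ be the set of functions $h=f-g$ with $f,g\in C$ and
$$\alpha/2<2^d\Pr[h\ne0]\le\alpha.$$
By Lemma~\ref{Diff}, every nonzero difference lies in some $H_\alpha$. Let $K_\alpha$ be the largest number of different restrictions of the functions in $H_\alpha$ to a set of at most $2m$ points. Suppose that
\begin{equation}\label{Need}
m\ge\frac{2^{d+2}}{\alpha}\left(\log K_\alpha+d+3\right)\qquad\mbox{for every }\alpha.
\end{equation}
Apply Lemma~\ref{Net} to the supports of the functions in $H_\alpha$, with $\epsilon=\alpha2^{-d-1}$, and sum over $\alpha$. The probability that the sample is not an equivalent set is at most $(d+1)2^{-d-2}<1$. So it suffices to satisfy~(\ref{Need}), and we give three bounds on $K_\alpha$.

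By Lemma~\ref{Diff}, each $h\in H_\alpha$ depends only on a set $V$ of $k=\min(n,2d\alpha)$ variables. This set is described by $O(\alpha d\log n)$ bits, and $\log(k+2)=O(d)$. Call the zero function and the functions $\pm\chi_S$ with $S\subseteq V$ and $|S|\le d$ \emph{atoms}. Given $V$, there are at most $2(k+1)^d+1=2^{O(d^2)}$ atoms.

First, part~2 of Lemma~\ref{Diff} shows that $2^dh$ is a sum of $\alpha2^d$ atoms. Hence
\begin{equation}\label{K1}
\log K_\alpha=O\left(\alpha d\log n+\alpha d^22^d\right).
\end{equation}
Together with~(\ref{Need}), this proves the bound for $\DEG_d$.

Second, let $C=\DT_d$. Setting the variables outside $V$ to $0$ in both $f$ and $g$ does not change $h$. So $h$ is the difference of two trees of depth at most $d$ on $V$. Each tree is described by $O(2^d\log(k+2))$ bits, and therefore
\begin{equation}\label{K2}
\log K_\alpha=O\left(\alpha d\log n+d2^d\right).
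\end{equation}

Third, let $\psi$ be the random atom that equals $\mathrm{sign}(\hat h(S))\chi_S$ with probability $|\hat h(S)|/\alpha$, and equals zero with the remaining probability. Then $h=\alpha\E[\psi]$. Take $t=\lceil8\alpha^2\ln(8m)\rceil$ independent copies $\psi_1,\ldots,\psi_t$. By Hoeffding's inequality, for each point $a$,
$$\Pr\left[\left|\frac\alpha t\sum_{i=1}^t\psi_i(a)-h(a)\right|\ge\frac12\right]\le2\exp\left(-\frac t{8\alpha^2}\right)\le\frac1{4m}.$$
So for any $2m$ points, some choice of $t$ atoms determines the values of $h$ on all of them by rounding. Hence
\begin{equation}\label{K3}
\log K_\alpha=O\left(\alpha d\log n+\alpha^2d^2\log m\right).
\end{equation}

The smaller of $d2^d/\alpha$ and $\alpha d^2\log m$ is at most their geometric mean $\sqrt{d^32^d\log m}$. By~(\ref{K2}) and~(\ref{K3}), there is an absolute constant $c_0$ such that~(\ref{Need}) holds for $\DT_d$ whenever
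\begin{equation}\label{Final}
m\ge c_0\left(d2^d\log n+d^{1.5}2^{1.5d}\sqrt{\log m}\right).
\end{equation}
If $\log n\le d2^d$, take $m=\lceil c_1(d2^d\log n+d^22^{1.5d})\rceil$. Then $\log m=O(d+\log c_1)$, so~(\ref{Final}) holds for a large enough constant $c_1$. If $\log n>d2^d$, then the bound for $\DEG_d$ is already $O(d2^d\log n)$, and it applies to $\DT_d$.
\end{proof}

\section{Randomized Non-adaptive Algorithms}

We now show that the lower bound of Theorem~\ref{Lower} disappears when the queries may be random. The algorithm uses sums over affine subspaces, as in the low degree test of Alon et al.~\cite{AKKLR}. In this section arithmetic is over $\F_2$, and $\deg_2$ is the degree of the multilinear polynomial over $\F_2$.

\begin{lemma}\label{Flat}
Let $k\ge1$, let $p:\F_2^n\to\F_2$, and let $\phi:\F_2^k\to\F_2^n$ be a uniformly random affine map. If $\deg_2p<k$, then $\sum_{z\in\F_2^k}p(\phi(z))=0$. If $\deg_2p=k$, then this sum equals $1$ with probability more than $1/4$.
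\end{lemma}

\begin{proof}
Write $\phi(z)=a+Bz$. The sum is the coefficient of $z_1\cdots z_k$ in the multilinear polynomial of $p\circ\phi$. When $\deg_2p\le k$, it equals
$$\omega(B)=\sum_{|S|=k}p_S\det B_S,$$
where $p_S$ is the coefficient of $\prod_{i\in S}x_i$ in $p$ and $B_S$ consists of the rows of $B$ indexed by $S$. This proves the first statement.

If $\deg_2p=k$, then $\omega$ is a nonzero alternating multilinear form in the $k$ columns of $B$. Any nonzero form of this kind restricts to the determinant on some $k$-dimensional subspace. So the vectors $\beta$ for which $\omega(\beta,\cdot,\ldots,\cdot)$ vanishes identically form a subspace of codimension at least $k$. After the first column is chosen, the remaining form is therefore nonzero with probability at least $1-2^{-k}$. By induction, $\Pr[\omega(B)=1]\ge\prod_{i=1}^k(1-2^{-i})>1/4$.
\end{proof}

\begin{theorem}\label{Rand}
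The class $\DT_d$ can be learned with failure probability at most $\delta$ by a randomized non-adaptive algorithm that asks $O(2^d(d\log n+\log(1/\delta)))$ queries.
\end{theorem}

\begin{proof}
Let $s=\lceil4\ln(2(2n+1)^d/\delta)\rceil$. Choose independent uniform affine maps $\phi_1,\ldots,\phi_s:\F_2^{d+1}\to\F_2^n$, query all the points in their images, and output any $g\in\DT_d$ that is consistent with the answers.

Let $f$ be the target. There are at most $(2n+1)^d$ terms of size at most $d$. For each such term $T$ consider two events.
\begin{itemize}
\item[(a)] Some query satisfies $T$.
\item[(b)] If $\deg_2(Tf)=d+1$, then $\sum_z(Tf)(\phi_i(z))=1$ for some $i$.
\end{itemize}
A single map guarantees (a) with probability more than $1/4$, because a random binary matrix with at most $d$ rows and with $d+1$ columns has full row rank with that probability. By Lemma~\ref{Flat}, the same holds for (b). So all the events hold with probability at least $1-2(2n+1)^d(3/4)^s\ge1-\delta$. Assume that they do. We show that $g=f$.

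Take a tree for $g$ in which every path reads exactly $d$ distinct variables, adding redundant nodes if needed. A node at depth $j$ corresponds to a term $T$ of size $j$. Let $f|_T$ be the function obtained from $f$ by fixing the variables of $T$ so that $T=1$. We claim that $\deg_2(f|_T)\le d-j$ at every node.

This holds at the root because $f\in\DT_d$. If it holds at the parent of a node of depth $j$, then $\deg_2(f|_T)\le d-j+1$. Suppose that equality holds. Then $Tf=T\cdot f|_T$ has degree exactly $d+1$. On the other hand, $Tg$ has degree at most $d$, because $g|_T$ has a tree of depth $d-j$. By (b) and Lemma~\ref{Flat}, the functions $Tf$ and $Tg$ have different sums over some $\phi_i$. This is impossible, since $f$ and $g$ agree on all the queries. The claim follows.

Taking $j=d$, we see that $f$ is constant on every leaf of $g$. By (a), every leaf contains a query, and $f$ and $g$ agree on it. Hence $f=g$.
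\end{proof}

\section{Randomized Adaptive Algorithms}

For the class $\DEG_d$, neither randomization nor adaptivity improves the exponent in Theorem~\ref{Upper}.

\begin{theorem}\label{DegLower}
Let $d$ be sufficiently large and let $n\ge2d$. If a randomized adaptive algorithm learns $\DEG_d$ with success probability at least $1/2$ and asks at most $q$ queries, then
$$q=\Omega\left(4^{d-\sqrt{d\ln(2d+2)}}+2^d\log n\right).$$
\end{theorem}

\begin{proof}
For some fixed choice of its random bits, the algorithm is correct on at least half of the targets. With these bits it has at most $2^q$ possible outputs. So $q\ge\log N(n,d)-1$.

Let $b=\lfloor2d-2\sqrt{d\ln(2d+2)}\rfloor$. Then $d\le b\le n$, and Lemma~\ref{Count} gives $\log N(n,d)\ge\log N(b,d)\ge2^{b-1}$. This is the first term.

For the second term, consider the trees that read $x_1,\ldots,x_{d-1}$ and then output one of the other variables, chosen separately for each of the $2^{d-1}$ outcomes. They compute different functions, so $\log N(n,d)\ge2^{d-1}\log(n-d+1)$.
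\end{proof}

\section{Conclusions and Future Work}

The deterministic non-adaptive bound $O(d2^d\log n)$ for juntas does not extend to decision trees of depth $d$, even with an extra factor of $2^{o(d)}$. The obstacle is that two shallow trees can agree outside a subcube and differ inside it by an arbitrary $\{-1,0,1\}$-valued polynomial of low degree. Such polynomials are numerous enough to avoid any set that covers less than half of the subcube.

The main question left open is the exact exponent for $\DT_d$, which lies between $1.05$ and $1.5$. We have not optimized the constant $1.05$. It would improve with any substantial reduction in the number of new variables in Theorem~\ref{Pad}.

Our upper bounds are not algorithmically efficient. It would be useful to construct the equivalent sets of Theorem~\ref{Upper} deterministically, and to recover the target from them, in time $poly(2^d,n)$.

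Finally, for all three classes the coefficient of $\log n$ in the deterministic query complexity lies between $\Omega(2^d)$ and $O(d2^d)$. Every equivalent set for these classes is an $(n,d)$-universal set, that is, it takes all $2^d$ values on any $d$ coordinates. So lowering the coefficient $d2^d$ for any of them would improve the classical upper bound for universal sets~\cite{KS73}, and that problem remains open.

\end{document}
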